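\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\by}{\mathbf y}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\test}{\mathrm{test}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\mean}{(\mathrm{mean})}
\newcommand{\cov}{(\mathrm{cov})}

\title{Loop Corrections from a Single Quadratic Identity:\\
A Short Proof for Random Feature Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kim's one-loop expansions for the training error,
test error, and generalization gap of random feature ridge regression on a
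fixed design. Each of the three errors is a quadratic function of the dual
coefficient vector. Expanding this one square gives an exact two-term formula
for the difference between the expected error and its mean-kernel value. The
one-loop correction and a closed form for the remainder follow by one
subtraction. No resolvent is expanded and no derivative is taken. The proof
uses moments up to order three instead of six. It reduces the four-term bound
on the training remainder to its first term, whose constant is optimal, and it
makes the bound on the test remainder explicit. The correction formulas are
Kim's; our contribution is the derivation and the sharper bounds.
\end{abstract}

\section{Introduction}

\subsection{Random Features at Finite Width}

A random feature model draws a feature map at random, keeps it fixed, and fits
a linear readout \citep{RR07}. With a ridge penalty, the fitted model is kernel
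ridge regression with a random kernel. Its relation to regression with the mean
kernel has been studied through learning rates \citep{RR17} and through an
effective ridge parameter \citep{J20}.

\citet{Kim26} determined the leading effect of the kernel fluctuation at width
$n$ when the training sample is fixed. The main result of that paper consists
of its Propositions~3.2, 3.4, and~3.7. Under moment assumptions, they state
that the training error, the test error, and their difference each satisfy
\begin{equation}
\E[\cE]=\cE^{\mean}+\cE^{\cov}+O(n^{-3/2}).
\label{eq:main}
\end{equation}
Here $\cE^{\mean}$ is computed from the mean kernel objects, and $\cE^{\cov}$
is an explicit expression in their covariances, called the one-loop correction
after \citet{RYH22}. For the training error, the result includes a
nonasymptotic bound on the remainder in operator norm. We prove all of these
statements from one identity.

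\subsection{A Coefficient-Space Perspective on the Correction}

As functions of the kernel matrix, the errors are rational and noncommutative.
As functions of the fitted coefficient vector, they are quadratic, so their
expansion in the displacement of that vector is exact at second order. The only
obstacle is that the displacement is not centered. Its linear term therefore
survives averaging. The linear equation satisfied by the displacement splits
this term into a centered part and a product of two fluctuations. Only such
products remain after averaging, and a first-order approximation of the
displacement then suffices for a third-order remainder.

\subsection{Relation to Earlier Arguments and Scope}

The only earlier proof of these statements that we know is that of
\citet{Kim26}. It iterates the resolvent identity to write the random resolvent
as a sum of four matrices. Substitution gives sixteen products for the training
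error and, in a separate argument, forty for the test error. These are sorted
by degree, and those of degree above two are estimated. Another standard route
is Taylor expansion about the mean matrix, as used for noisy linear systems by
\citet{EY20}. Here it would require the second and third derivatives of a
product of three noncommuting factors. The proof below has no terms to sort and
no derivatives to compute.

Its ingredients are known. The equation for the displacement is the first
resolvent identity applied to the labels, which \citet{CMT10} used to prove
stability of kernel ridge regression. Our treatment of the linear term is the
adjoint-residual device of numerical analysis \citep{PG00,BR01}. We apply it
with the mean-kernel solution in the role of the approximate solution, so that
both residuals have mean zero.

As in \citet{Kim26}, the features are frozen and the moment bounds are
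hypotheses on the ensemble. We do not derive those bounds for particular
architectures.

\subsection{Contributions}

\begin{itemize}
\item We obtain the three expansions \eqref{eq:main} as special cases of
Proposition~\ref{prop:core}, whose proof is a few lines of vector algebra. The
seven terms of Kim's test correction appear as two inner products.
\item We remove the fourth-, fifth-, and sixth-moment terms from the training
bound and show that the remaining constant is optimal.
\item We bound the remainders explicitly in terms of the resolvent-amplified
fluctuation $q_\Theta$, which \citet{Kim26} used as a numerical diagnostic.
\end{itemize}

\section{Preliminaries}

\subsection{Model and quadratic form of the errors}

Fix inputs $x_1,\dots,x_N$, a population distribution $\mu$, a target
$y\in L^2(\mu)$, and labels $\by=(y(x_j))_{j\le N}$. Let
$\phi(x;\Theta)\in\mathbb R^n$ be any random feature map, and let $\Phi$ have
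rows $\phi(x_j;\Theta)^\top$. Expectations are over $\Theta$, and $\|\cdot\|$
is the Euclidean or operator norm. For $\lambda>0$, the readout $w^*$ minimizes
$N^{-1}\|\Phi w-\by\|^2+\lambda\|w\|^2$. Put
\[
\gamma=\frac{N\lambda}{n},\qquad
K_\Theta=\frac1n\Phi\Phi^\top,\qquad
k_\Theta(x)=\frac1n\Phi\phi(x;\Theta),\qquad
a_\Theta=(K_\Theta+\gamma I)^{-1}\by .
\]
The vector $\Phi^\top a_\Theta/n$ solves the normal equation
$(\Phi^\top\Phi+n\gamma I)w=\Phi^\top\by$ and hence equals $w^*$. Thus the
prediction at $x$ is $k_\Theta(x)^\top a_\Theta$, and the training residual is
$K_\Theta a_\Theta-\by=-\gamma a_\Theta$. The mean squared errors on the sample
and under $\mu$ are therefore
\begin{equation}
\cE_{\tr}=\frac{\gamma^2}{N}\|a_\Theta\|^2,\qquad
\cE_{\test}=a_\Theta^\top C_\Theta a_\Theta-2b_\Theta^\top a_\Theta+c,
\label{eq:errors}
\end{equation}
where
\begin{equation}
C_\Theta=\int k_\Theta k_\Theta^\top\,d\mu,\qquad
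b_\Theta=\int y\,k_\Theta\,d\mu,\qquad
c=\int y^2\,d\mu .
\label{eq:population}
\end{equation}
The generalization gap is $\cE_{\gen}=\cE_{\test}-\cE_{\tr}$.

\subsection{Mean objects and fluctuations}

Whenever $K_\Theta$, $C_\Theta$, or $b_\Theta$ is used, we assume it is
integrable and split it into its exact mean and a centered part:
\[
K_\Theta=G+\Delta_K,\qquad C_\Theta=\bar C+\Delta_C,\qquad
b_\Theta=\bar b+\Delta_b .
\]
Define
\[
R=(G+\gamma I)^{-1},\qquad a=R\by,\qquad m=\|\by\|/\gamma,\qquad
\delta_\Theta=\|\Delta_K\|,\qquad q_\Theta=\|R\Delta_K\|=\|\Delta_KR\| .
\]
The matrices $K_\Theta$ and $G$ are positive semidefinite, so for every draw
\begin{equation}
\|a\|\le m,\qquad \|a_\Theta\|\le m,\qquad q_\Theta\le\delta_\Theta/\gamma .
\label{eq:apriori}
\end{equation}
In asymptotic statements, $n\to\infty$ with the training sample fixed and
$\gamma\ge\gamma_0>0$.

\section{Quadratic Identity and Loop Expansion}

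By \eqref{eq:errors}, it is enough to treat one general quadratic function of
$a_\Theta$. In the next proposition, $C_\Theta$ is any integrable symmetric
random matrix, $b_\Theta$ is any integrable random vector, and $c$ is any
constant. No independence or smallness is assumed.

\begin{proposition}[One-loop expansion of a quadratic observable]
\label{prop:core}
Let $Q_\Theta(v)=v^\top C_\Theta v-2b_\Theta^\top v+c$, with mean
$\bar Q(v)=v^\top\bar Cv-2\bar b^\top v+c$. Set
\[
h=\bar Ca-\bar b,\qquad u=R\Delta_Ka,\qquad
s=\Delta_Ca-\Delta_b-\Delta_KRh .
\]
If $u^\top\bar Cu-2s^\top u$ is integrable, then
\begin{equation}
\E[Q_\Theta(a_\Theta)]
=\bar Q(a)+\E\bigl[u^\top\bar Cu-2s^\top u\bigr]+\E[\rho],
\label{eq:expansion}
\end{equation}
where, for every draw,
\begin{equation}
|\rho|\le
q_\Theta^3\bigl(4m^2\|\bar C\|+2m\|\bar b\|\bigr)
+q_\Theta^2\bigl(3m^2\|\Delta_C\|+2m\|\Delta_b\|\bigr).
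\label{eq:bound}
\end{equation}
\end{proposition}

\begin{proof}
Let $e=a-a_\Theta$. From $(G+\gamma I)a=\by=(G+\gamma I+\Delta_K)a_\Theta$ we
get
\begin{equation}
e=R\Delta_Ka_\Theta=u-R\Delta_Ke .
\label{eq:e}
\end{equation}
The definition of $s$ says that $C_\Theta a-b_\Theta=h+\Delta_KRh+s$. By
\eqref{eq:e}, the inner product of this vector with $e$ is
$h^\top u+s^\top e$. Expanding the square $Q_\Theta(a-e)$ therefore gives
\[
Q_\Theta(a_\Theta)=Q_\Theta(a)-2h^\top u+e^\top C_\Theta e-2s^\top e .
\]
The left side is integrable by \eqref{eq:apriori}. Since $a$ and $h$ are
deterministic and $\E u=0$, we obtain the exact formula
\begin{equation}
\E[Q_\Theta(a_\Theta)]=\bar Q(a)+\E\bigl[e^\top C_\Theta e-2s^\top e\bigr].
\label{eq:exact}
\end{equation}
This is \eqref{eq:expansion}, with $\rho$ the difference of the two brackets:
\begin{equation}
\rho=e^\top\Delta_Ce+\bigl(2s-\bar C(u+e)\bigr)^\top(u-e).
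\label{eq:rho}
\end{equation}
Finally, \eqref{eq:apriori} and \eqref{eq:e} give
\[
\|u\|,\|e\|\le q_\Theta m,\qquad
\|u-e\|\le q_\Theta^2m,\qquad
\|s\|\le m\|\Delta_C\|+\|\Delta_b\|+q_\Theta\bigl(m\|\bar C\|+\|\bar b\|\bigr).
\]
Inserting these in \eqref{eq:rho} proves \eqref{eq:bound}.
\end{proof}

In the language of \citet{PG00} and \citet{BR01}, $Rh$ is the adjoint solution
of the mean problem, and $s=C_\Theta a-b_\Theta-(K_\Theta+\gamma I)Rh$ is its
residual in the random problem. The rest of this section substitutes particular
choices of $Q_\Theta$.

\subsection{The training error}

\begin{proposition}[Training expansion with a cubic remainder]
\label{prop:train}
Suppose $\E[\delta_\Theta^2]<\infty$, and let
\[
L_{\tr}=R^2\,\E[\Delta_KR\Delta_K]\,R+R\,\E[\Delta_KR^2\Delta_K]\,R
+R\,\E[\Delta_KR\Delta_K]\,R^2 .
\]
Then
\begin{equation}
\E[\cE_{\tr}]=\frac{\gamma^2}{N}\,\by^\top(R^2+L_{\tr}+\cR_{\tr})\by,
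\qquad
\|\cR_{\tr}\|\le\frac{4\,\E[q_\Theta^3]}{\gamma^2}
\le\frac{4\,\E[\delta_\Theta^3]}{\gamma^5},
\label{eq:train}
\end{equation}
where $\cR_{\tr}=\E[(K_\Theta+\gamma I)^{-2}]-R^2-L_{\tr}$. In particular,
$\E[\delta_\Theta^3]=O(n^{-3/2})$ implies $\|\cR_{\tr}\|=O(n^{-3/2})$.
\end{proposition}

\begin{proof}
The equality follows from \eqref{eq:errors}. For the bound, apply
Proposition~\ref{prop:core} to $Q_\Theta(v)=\|v\|^2$. Then $s=-\Delta_KRa$, and
\[
\E[u^\top u-2s^\top u]
=\E\bigl[a^\top\Delta_KR^2\Delta_Ka+2a^\top R\Delta_KR\Delta_Ka\bigr]
=\by^\top L_{\tr}\by .
\]
Hence $|\by^\top\cR_{\tr}\by|=|\E\rho|\le4\gamma^{-2}\|\by\|^2\,\E[q_\Theta^3]$.
The argument applies to every $\by\in\mathbb R^N$, and $\cR_{\tr}$ is symmetric
and does not depend on $\by$. This gives the operator-norm bound.
\end{proof}

Proposition~3.2 of \citet{Kim26} bounds the same matrix by
\[
\E\Bigl[\frac{4\delta_\Theta^3}{\gamma^5}+\frac{3\delta_\Theta^4}{\gamma^6}
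+\frac{2\delta_\Theta^5}{\gamma^7}+\frac{\delta_\Theta^6}{\gamma^8}\Bigr],
\]
so it follows from \eqref{eq:train}. We write
$\cE_{\tr}^{\mean}=\frac{\gamma^2}{N}\by^\top R^2\by$ and
$\cE_{\tr}^{\cov}=\frac{\gamma^2}{N}\by^\top L_{\tr}\by$.

\subsection{The test error}

From now on, $C_\Theta$, $b_\Theta$, and $c$ are the population objects
\eqref{eq:population}.

\begin{proposition}[Test expansion under third moments]
\label{prop:test}
Suppose that $\|\bar C\|$ and $\|\bar b\|$ are bounded in $n$ and that
\begin{equation}
\E\bigl[\delta_\Theta^{\,p-1}
(\delta_\Theta+\|\Delta_C\|+\|\Delta_b\|)\bigr]=O(n^{-p/2}),\qquad p=2,3 .
\label{eq:moments}
\end{equation}
Then $\E[\cE_{\test}]=\cE_{\test}^{\mean}+\cE_{\test}^{\cov}+\cR_{\test}$, where
$\cE_{\test}^{\mean}=\by^\top R\bar CR\by-2\bar b^\top R\by+c$ and
\begin{equation}
\begin{split}
\cE_{\test}^{\cov}
={}&\by^\top R\,\E\bigl[\Delta_KR\bar CR\Delta_K
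+\bar CR\Delta_KR\Delta_K+\Delta_KR\Delta_KR\bar C\\
&\qquad\qquad-\Delta_CR\Delta_K-\Delta_KR\Delta_C\bigr]R\by\\
&-2\bar b^\top R\,\E[\Delta_KR\Delta_K]\,R\by
+2\,\E[\Delta_b^\top R\Delta_K]\,R\by .
\end{split}
\label{eq:testcov}
\end{equation}
Moreover, $|\cR_{\test}|$ is at most the expectation of the right side of
\eqref{eq:bound}, which is $O(n^{-3/2})$.
\end{proposition}

\begin{proof}
In Proposition~\ref{prop:core} we now have $Q_\Theta(a_\Theta)=\cE_{\test}$,
$\bar Q(a)=\cE_{\test}^{\mean}$, and
\begin{equation}
u^\top\bar Cu-2s^\top u
=a^\top\Delta_KR\bar CR\Delta_Ka+2h^\top R\Delta_KR\Delta_Ka
-2a^\top\Delta_CR\Delta_Ka+2\Delta_b^\top R\Delta_Ka .
\label{eq:four}
\end{equation}
This is integrable by \eqref{eq:moments} with $p=2$. Its mean is
\eqref{eq:testcov}, because $a=R\by$, $h=\bar Ca-\bar b$, and
$2a^\top Aa=a^\top(A+A^\top)a$ for every matrix $A$. The order of the remainder
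follows from \eqref{eq:apriori} and \eqref{eq:moments} with $p=3$.
\end{proof}

This proves Proposition~3.4 of \citet{Kim26}, which assumes moment bounds for
the joint products of degrees two through six. We have written that hypothesis
with products of norms. If it is read instead as a bound on the norms of the
matrix products themselves, the proof is unchanged. Indeed, by \eqref{eq:e} the
part of \eqref{eq:rho} that contains $\Delta_C$ or $\Delta_b$ equals
\[
a_\Theta^\top(\Delta_KR\Delta_CR\Delta_K)a_\Theta
+2a^\top(\Delta_CR\Delta_KR\Delta_K)a_\Theta
-2(\Delta_b^\top R\Delta_KR\Delta_K)a_\Theta .
\]
These are products of degree three applied to vectors of norm at most $m$. The
rest of $\rho$ is bounded by the $q_\Theta^3$ term of \eqref{eq:bound}.

\subsection{The generalization gap}

\begin{corollary}[Gap expansion]
\label{cor:gap}
Under the assumptions of Proposition~\ref{prop:test},
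\[
\E[\cE_{\gen}]
=\bigl(\cE_{\test}^{\mean}-\cE_{\tr}^{\mean}\bigr)
+\bigl(\cE_{\test}^{\cov}-\cE_{\tr}^{\cov}\bigr)+\cR_{\gen},
\]
where
$|\cR_{\gen}|\le|\cR_{\test}|+4N^{-1}\|\by\|^2\,\E[q_\Theta^3]=O(n^{-3/2})$.
\end{corollary}

\begin{proof}
Subtract the expansion in Proposition~\ref{prop:train} from that in
Proposition~\ref{prop:test}.
\end{proof}

This is Proposition~3.7 of \citet{Kim26}, and the proof of the main result is
complete.

\section{Vertex Form and Fixed-Design Consequences}

This section is not needed for the proof above. It recovers two companion
statements of \citet{Kim26} and shows that \eqref{eq:train} is sharp.

Let $g(x)=\E[k_\Theta(x)]$ and $\eta(x)=k_\Theta(x)-g(x)$. Kim's covariance
vertices and contraction maps are
\begin{gather*}
V\star A=n\,\E[\Delta_KA\Delta_K],\qquad
V_{(\alpha\beta)(x\sigma)}=n\,\E[(\Delta_K)_{\alpha\beta}\,\eta_\sigma(x)],\\
\cM_{KC}[A]_{\alpha\tau}=\sum_{\beta,\sigma}A_{\beta\sigma}\int
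\bigl(V_{(\alpha\beta)(x\sigma)}g_\tau(x)
+V_{(\alpha\beta)(x\tau)}g_\sigma(x)\bigr)\,d\mu(x),\\
\cM_{CK}[A]=\cM_{KC}[A^\top]^\top,\qquad
\cM_{bK}[A]_\tau=\sum_{\alpha,\beta}A_{\alpha\beta}
\int y(x)V_{(\beta\tau)(x\alpha)}\,d\mu(x),
\end{gather*}
where $\cM_{bK}[A]$ is a row vector. By definition,
\[
L_{\tr}=\frac1n\bigl(R^2(V\star R)R+R(V\star R^2)R+R(V\star R)R^2\bigr).
\]
For the test error we use Kim's decomposition of $\Delta_C$, written in matrix
form.

\begin{corollary}[Test correction in vertex form]
In addition to the assumptions of Proposition~\ref{prop:test}, suppose that
$\E$ and $\int d\mu$ may be interchanged in the mixed moments below. Suppose
also that
$|\E[(\Delta_K)_{\alpha\beta}\eta_\sigma(x)\eta_\tau(x)]|\le n^{-3/2}F(x)$ for
all indices and a fixed $F\in L^1(\mu)$. Then
\[
\begin{split}
\cE_{\test}^{\cov}=\frac1n\Bigl[
&a^\top\bigl(V\star(R\bar CR)\bigr)a+2(\bar Ca-\bar b)^\top R(V\star R)a\\
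&-a^\top\bigl(\cM_{KC}[R]+\cM_{CK}[R]\bigr)a+2\cM_{bK}[R]a\Bigr]+O(n^{-3/2}).
\end{split}
\]
\end{corollary}

\begin{proof}
Put $\Lambda=\int(g\eta^\top+\eta g^\top)\,d\mu$ and
$H=\int\eta\eta^\top d\mu$. Substituting $k_\Theta=g+\eta$ in
\eqref{eq:population} gives
\[
\bar C=\int gg^\top d\mu+\E H,\qquad \Delta_C=\Lambda+H-\E H,\qquad
\bar b=\int y\,g\,d\mu,\qquad \Delta_b=\int y\,\eta\,d\mu .
\]
The definitions above say that $\cM_{KC}[A]=n\E[\Delta_KA\Lambda]$ and
$\cM_{bK}[A]=n\E[\Delta_b^\top A\Delta_K]$. Since $\E\Delta_K=0$, we have
$\E[\Delta_KR\Delta_C]=n^{-1}\cM_{KC}[R]+\E[\Delta_KRH]$, and the last term is
$O(n^{-3/2})$ by assumption. Now average \eqref{eq:four}.
\end{proof}

The next statement is Proposition~4.5 of \citet{Kim26}. We follow Kim's idea of
extending one feature map in two ways. Taking extensions of opposite sign makes
the difference explicit.

\begin{proposition}[The training law does not determine the test correction]
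There are two feature maps that agree on the training inputs for every $\Theta$
and, for the same $y$, $\mu$, and $\gamma$, have different values of
$\cE_{\test}^{\cov}$. Their gap corrections differ by the same amount.
\end{proposition}

\begin{proof}
Take $N=1$ and $y\equiv1$, and let $\mu$ be the point mass at some
$x_\star\ne x_1$. Let the coordinates of $\phi(x_1;\Theta)$ be independent and
uniform on $\{0,1\}$, so that $\E[\Delta_K^2]=1/(4n)$. Set
$\phi(x_\star;\Theta)=\pm\phi(x_1;\Theta)$. Then $C_\Theta=K_\Theta^2$,
$b_\Theta=\pm K_\Theta$, and $u=R^2\Delta_K$. The sign enters the bracket in
\eqref{eq:expansion} only through the part
$-\Delta_b+\Delta_KR\bar b=\mp\gamma R\Delta_K$ of $s$. The two test
corrections therefore differ by $4\gamma R^3\E[\Delta_K^2]=\gamma R^3/n>0$,
while the training corrections coincide.
\end{proof}

\begin{proposition}[Optimality of the training constant]
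The constant $4$ in $\|\cR_{\tr}\|\le4\gamma^{-5}\E[\delta_\Theta^3]$ cannot be
replaced by a smaller universal constant.
\end{proposition}

\begin{proof}
Take $N=n=1$, with $K_\Theta=t>0$ with probability $p\in(0,1/2)$ and
$K_\Theta=0$ otherwise. Then
$\E[\delta_\Theta^3]=t^3p(1-p)\bigl(p^2+(1-p)^2\bigr)$. As $t\to0$, the scalar
Taylor expansion of $z\mapsto(z+\gamma)^{-2}$ at $G=pt$ gives
\[
\cR_{\tr}=-4\gamma^{-5}t^3p(1-p)(1-2p)+O(t^4).
\]
Letting $t\to0$ and then $p\to0$, the ratio
$\gamma^5|\cR_{\tr}|/\E[\delta_\Theta^3]$ tends to $4$.
\end{proof}

\section{Conclusion}

The one-loop expansions of the training error, test error, and generalization
gap all follow from the exact formula \eqref{eq:exact}. The correction arises
by replacing the coefficient displacement with its linearization and
$C_\Theta$ with its mean. The cost of this replacement is \eqref{eq:rho}, which
has a cubic bound for every feature draw, however large the fluctuation.

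The bounds also give the diagnostic of \citet{Kim26} a precise role: the
absolute truncation error for training is at most $4\,\E[q_\Theta^3]$ times the
mean squared label. This inequality holds for every sample size and every
positive ridge parameter. Turning it into a rate when the sample size or depth
grows, or when the ridge vanishes, would require moment estimates for
$q_\Theta$ in those regimes, which we have not pursued.

\end{document}
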